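# A Short Proof of the Iteration Bound for the Full Nesterov–Todd Step Algorithm with Darvay's Direction for Symmetric Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of the iteration bound of Wang and Bai for their full Nesterov–Todd step algorithm for symmetric optimization. After one step, the scaled primal and dual iterates add up to twice the identity, so they share a Jordan frame. This yields an exact formula for the new proximity, and only a scalar estimate remains. For every rank $r\ge1$, update parameter $1/(2\sqrt r)$, and strictly feasible start with proximity at most $1/2$ and duality gap $\langle x^0,s^0\rangle\ge\varepsilon$, the gap falls below $\varepsilon$ within $2+2\sqrt r\log(\langle x^0,s^0\rangle/\varepsilon)$ steps. This count includes one step after the original stopping test is met, which an example shows to be necessary.

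## 1 Introduction

In symmetric optimization (SO), a linear objective is minimized over an affine section of a symmetric cone. Linear optimization (LO), second-order cone optimization and semidefinite optimization are the main examples. Nesterov and Todd [1, 2] introduced the scaling, now called NT-scaling, on which many primal–dual interior-point methods for these problems rest. Faybusovich [3, 4] and Schmieta and Alizadeh [5] developed such methods in the language of Euclidean Jordan algebras.

Darvay [6] obtained a search direction for LO by taking square roots in the centering equation before linearizing it. Wang and Bai [7] carried his full-step algorithm over to SO. Their main result (Theorem 4.1 in [7]) is the iteration bound $O(\sqrt r\log(\langle x^0,s^0\rangle/\varepsilon))$, where $r$ is the rank of the algebra. Later, Kheirfam [8] used Darvay's technique in a predictor–corrector method. Wang et al. [9] sharpened the quadratic convergence analysis of a feasible full NT-step method by means of further Jordan-algebraic results.

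The proof in [7] treats the new scaled iterates as a general noncommuting pair. Feasibility comes from a continuity argument based on a determinant lemma of Gu et al. [10]. The new proximity is then bounded by combining a similarity theorem of Vieira [11], a norm inequality of Schmieta and Alizadeh [5], and an eigenvalue inequality of Sturm [12].

Our aim is to prove the theorem without any of these tools. For Darvay's direction, the new scaled iterates are $e+h$ and $e-h$ for a single element $h$, whose norm is the old proximity. One spectral decomposition of $h$ then gives feasibility, the duality gap, the new scaling point and the new proximity, the last three in closed form. Only textbook facts on Jordan algebras are quoted. The proof covers every rank, whereas the neighborhood estimate in [7] (Corollary 4.1 there) assumes $r\ge4$. We also correct the stopping rule of [7], which can end the algorithm one step too early (Remark 4.1).

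Several ingredients have earlier sources.

- The element $2h=d_x-d_s$ and the identity for its norm are used in [6, 7]. For LO, our computation reduces to Darvay's.
- Permenter [13, 14] defines the Newton direction of his geodesic method through a scaled pair $e+d$, $e-d$. He observes that this pair gives feasible points when the eigenvalues of $d$ lie in $[-1,1]$, and in [14] he computes their duality gap. Our $h$ is his $d$ evaluated at the NT-scaling point. His algorithm has a different, exponential update and is analyzed through the distance to the central point.
- The covariance of the scaling point under cone automorphisms is well known (see, e.g., [11, 12]). We verify the case we need in one line.

What we add is the observation that the step in [7] always produces such a pair, and the exact analysis that follows from it. We have not found this argument in the literature.

Section 2 lists the algebraic facts, and Sect. 3 states the algorithm. The proof of the bound is in Sect. 4, and Sect. 5 contains closing remarks.

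## 2 Euclidean Jordan Algebras and Symmetric Cones

Let $(V,\circ)$ be a Euclidean Jordan algebra of rank $r$, with identity $e$ and cone of squares $K$. We write
$$\langle x,s\rangle:=\operatorname{tr}(x\circ s),\qquad \|x\|_F:=\sqrt{\langle x,x\rangle},\qquad P(x)z:=2x\circ(x\circ z)-x^2\circ z .$$
In particular, $P(x)e=x^2$. The following two standard results can be found in Chaps. II and III of Faraut and Korányi [15].

**Theorem 2.1** (Spectral decomposition) *Every $z\in V$ can be written as $z=\sum_{i=1}^r\lambda_ic_i$, with real eigenvalues $\lambda_i$ and a Jordan frame $\{c_1,\dots,c_r\}$. The frame is orthonormal and satisfies $c_i^2=c_i$, $c_i\circ c_j=0$ for $i\ne j$, and $\sum_ic_i=e$. Moreover, $z\in\operatorname{int}K$ iff all $\lambda_i>0$. In that case $z$ has exactly one square root $z^{1/2}$ in $\operatorname{int}K$.*

**Theorem 2.2** (Quadratic representation) *For all $a,z\in V$, the operator $P(a)$ is self-adjoint and*
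$$P(P(a)z)=P(a)P(z)P(a).\tag{1}$$
*If $a\in\operatorname{int}K$, then $P(a)$ is invertible and maps $\operatorname{int}K$ onto itself.*

For elements with a common Jordan frame, the definition of $P$ gives
$$P\Big(\sum_i\alpha_ic_i\Big)\sum_i\beta_ic_i=\sum_i\alpha_i^2\beta_ic_i.\tag{2}$$
Taking $z=e$ in (1) gives $P(a^2)=P(a)^2$. Hence, for $w\in\operatorname{int}K$, the operator $P(w^{1/2})=P(w^{1/4})^2$ is the positive definite square root of $P(w)$.

The next well-known lemma is needed to define the algorithm. We include its short proof.

**Lemma 2.1** (NT-scaling, cf. [1, 4]) *For $x,s\in\operatorname{int}K$, exactly one $w\in\operatorname{int}K$ satisfies $P(w)s=x$. It is called the scaling point of $x$ and $s$.*

*Proof* Put $S:=P(s^{1/2})$, so that $s=Se$. By (1), $SP(w)s=P(Sw)e=(Sw)^2$. Thus $P(w)s=x$ is equivalent to $(Sw)^2=Sx$. Since $S$ maps $\operatorname{int}K$ bijectively onto itself, the only solution in $\operatorname{int}K$ is $w=S^{-1}(Sx)^{1/2}$. □

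## 3 The Path-Following Algorithm for SO

### 3.1 The Central Path

Let $A:V\to\mathbf R^m$ be linear and surjective, with adjoint $A^T$, and let $b\in\mathbf R^m$ and $c\in V$. The primal and dual problems are
$$\min\{\langle c,x\rangle: Ax=b,\ x\in K\},\qquad \max\{b^Ty: A^Ty+s=c,\ s\in K\}.$$
A triple $(x,y,s)$ is *strictly feasible* if it satisfies both linear equations and $x,s\in\operatorname{int}K$. Its duality gap is $\langle c,x\rangle-b^Ty=\langle x,s\rangle$. The central path consists of the strictly feasible triples with $x\circ s=\mu e$ for some $\mu>0$.

### 3.2 The Search Direction

Fix a strictly feasible triple and $\mu>0$, and let $w$ be the scaling point of $x$ and $s$. Define
$$G:=P(w^{1/2}),\qquad v:=\frac{G^{-1}x}{\sqrt\mu}=\frac{Gs}{\sqrt\mu},\qquad \bar A:=\frac{AG}{\sqrt\mu}.\tag{3}$$
Darvay's direction for SO (equations (27) and (28) in [7]) is the solution of
$$\bar Ad_x=0,\qquad \bar A^T\Delta y+d_s=0,\qquad d_x+d_s=2(e-v).\tag{4}$$
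These equations say that $d_x$ and $d_s$ are the orthogonal projections of $2(e-v)$ onto $\ker\bar A$ and onto its orthogonal complement. As $\bar A^T$ is injective, (4) has a unique solution, and $\langle d_x,d_s\rangle=0$.

The *full NT-step* is
$$x_+:=x+\sqrt\mu\,Gd_x,\qquad y_+:=y+\Delta y,\qquad s_+:=s+\sqrt\mu\,G^{-1}d_s.\tag{5}$$
By the first two equations of (4), it preserves $Ax=b$ and $A^Ty+s=c$.

Proximity to the central path is measured by $\delta(x,s;\mu):=\|e-v\|_F$. Since $G$ is self-adjoint and $Ge=w$, (3) gives $\langle e,v\rangle=\langle w,s\rangle/\sqrt\mu$ and $\langle v,v\rangle=\langle x,s\rangle/\mu$. Therefore
$$\delta(x,s;\mu)^2=r-\frac{2\langle w,s\rangle}{\sqrt\mu}+\frac{\langle x,s\rangle}{\mu}.\tag{6}$$

### 3.3 The Algorithm

Figure 1 shows the algorithm of [7] with its default parameters, followed by one closing step (∗).

> **Input:** an accuracy $\varepsilon>0$; $\theta=1/(2\sqrt r)$; a strictly feasible $(x^0,y^0,s^0)$ with $\delta(x^0,s^0;\mu^0)\le1/2$, where $\mu^0=\langle x^0,s^0\rangle/r$.
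>
> $(x,y,s):=(x^0,y^0,s^0)$; $\mu:=\mu^0$;
>
> **while** $r\mu\ge\varepsilon$ **do**
>
> &emsp; take the full NT-step (5);
>
> &emsp; $\mu:=(1-\theta)\mu$;
>
> **end**
>
> (∗) take one more full NT-step (5).

**Fig. 1** Algorithm

## 4 Analysis of the Algorithm

The first lemma describes a full NT-step exactly.

**Lemma 4.1** *Let $(x,y,s)$ be strictly feasible with $\delta:=\delta(x,s;\mu)<1$, and let $\lambda_1,\dots,\lambda_r$ be the eigenvalues of $h:=(d_x-d_s)/2$. Then $\sum_i\lambda_i^2=\delta^2$, the triple $(x_+,y_+,s_+)$ is strictly feasible, and*
$$\langle x_+,s_+\rangle=\mu(r-\delta^2).\tag{7}$$
*Moreover, for $0\le\theta<1$ and $\mu_+:=(1-\theta)\mu$,*
$$\delta(x_+,s_+;\mu_+)^2=\sum_{i=1}^r\left(1-\sqrt{\frac{1-\lambda_i^2}{1-\theta}}\right)^2.\tag{8}$$

*Proof* Since $d_x$ and $d_s$ are orthogonal, $\|h\|_F=\frac12\|d_x+d_s\|_F=\delta$. Thus $\sum_i\lambda_i^2=\delta^2$, and every $|\lambda_i|<1$.

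The last equation of (4) gives $v+d_x=e+h$ and $v+d_s=e-h$. By (3) and (5),
$$x_+=\sqrt\mu\,G(e+h),\qquad s_+=\sqrt\mu\,G^{-1}(e-h).\tag{9}$$
The eigenvalues $1\pm\lambda_i$ of $e\pm h$ are positive, so $x_+,s_+\in\operatorname{int}K$. Also $\langle x_+,s_+\rangle=\mu\langle e+h,e-h\rangle$, which is (7).

Now write $h=\sum_i\lambda_ic_i$ and put
$$u:=\sum_{i=1}^r\sqrt{\frac{1+\lambda_i}{1-\lambda_i}}\;c_i\in\operatorname{int}K.$$
By (2), $P(u)(e-h)=e+h$. Hence (1) and (9) give
$$P(Gu)s_+=GP(u)Gs_+=\sqrt\mu\,GP(u)(e-h)=x_+ .$$
So $w_+:=Gu\in\operatorname{int}K$ is the scaling point of $x_+$ and $s_+$, and
$$\langle w_+,s_+\rangle=\sqrt\mu\,\langle u,e-h\rangle=\sqrt\mu\sum_{i=1}^r\sqrt{1-\lambda_i^2}.$$
Substituting this and (7) into (6), we obtain
$$\delta(x_+,s_+;\mu_+)^2=\sum_{i=1}^r\left(1-2\sqrt{\frac{1-\lambda_i^2}{1-\theta}}+\frac{1-\lambda_i^2}{1-\theta}\right),$$
which is (8). □

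A scalar estimate now shows that the iterates stay in the neighborhood.

**Lemma 4.2** *Let $(x,y,s)$ be strictly feasible with $\delta:=\delta(x,s;\mu)\le1/2$, and let $\theta=1/(2\sqrt r)$. Then $\delta(x_+,s_+;\mu_+)<1/2$.*

*Proof* Since $\theta\le1/2$, we have $1-\theta+\sqrt{1-\theta}\ge\frac12+\frac1{\sqrt2}>\frac65$. Hence
$$\eta:=\frac1{\sqrt{1-\theta}}-1=\frac{\theta}{1-\theta+\sqrt{1-\theta}}\le\frac{5\theta}6 .$$
The $i$th square root in (8) lies between $1-\lambda_i^2$ and $1+\eta$, so the $i$th summand is at most $\lambda_i^4+\eta^2$. Consequently,
$$\delta(x_+,s_+;\mu_+)^2\le\delta^4+r\eta^2\le\frac1{16}+\frac{25}{144}=\frac{34}{144}<\frac14 .\qquad\square$$

The iteration bound follows.

**Theorem 4.1** *Let $r\ge1$ and $\theta=1/(2\sqrt r)$. Let $(x^0,y^0,s^0)$ be strictly feasible with $\delta(x^0,s^0;\mu^0)\le1/2$, where $\mu^0=\langle x^0,s^0\rangle/r$, and let $0<\varepsilon\le\langle x^0,s^0\rangle$. Then all iterates of the algorithm in Fig. 1 are strictly feasible, and its loop ends after at most*
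$$1+2\sqrt r\,\log\frac{\langle x^0,s^0\rangle}{\varepsilon}$$
*iterations. At that point $\langle x,s\rangle<\varepsilon/(1-\theta)\le2\varepsilon$. After the closing step (∗), the output satisfies $\langle x,s\rangle<\varepsilon$.*

*Proof* Let $(x^k,y^k,s^k)$ be the triple after $k$ steps, and put $\mu^k:=(1-\theta)^k\mu^0$. By Lemmas 4.1 and 4.2 and induction, each triple is strictly feasible and satisfies $\delta(x^k,s^k;\mu^k)\le1/2$. Step $k$ uses the parameter $\mu^{k-1}$, so (7) gives
$$\langle x^k,s^k\rangle\le r\mu^{k-1},\qquad k\ge1.\tag{10}$$
The loop performs a $k$th iteration only if
$$\varepsilon\le r\mu^{k-1}\le\exp(-(k-1)\theta)\,\langle x^0,s^0\rangle,$$
and this forces $k\le1+\theta^{-1}\log(\langle x^0,s^0\rangle/\varepsilon)$.

The loop runs at least once, because $r\mu^0\ge\varepsilon$. If it ends after $k$ iterations, then $r\mu^k<\varepsilon$. By (10), $\langle x^k,s^k\rangle<\varepsilon/(1-\theta)$ and $\langle x^{k+1},s^{k+1}\rangle<\varepsilon$. □

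For $\varepsilon\le\langle x^0,s^0\rangle/2$, say, the additive constants are absorbed and the total is $O(\sqrt r\log(\langle x^0,s^0\rangle/\varepsilon))$ steps. This is the bound of [7].

**Corollary 4.1** *If $(e,y^0,e)$ is feasible and $0<\varepsilon\le r$, then the algorithm started there reaches a duality gap below $\varepsilon$ within $2+2\sqrt r\log(r/\varepsilon)$ steps.*

*Proof* Here $\mu^0=1$ and $w=v=e$, so the initial proximity is zero and Theorem 4.1 applies. □

**Remark 4.1** In [7], the inequality $\langle x,s\rangle\le\varepsilon$ is asserted already at the end of the loop. This can fail. Take $b=Ae$, $c=e$, $(x^0,y^0,s^0)=(e,0,e)$ and $(1-\theta)r<\varepsilon<r$. The first step is zero, and the loop then ends with gap $r>\varepsilon$. The cause is that Lemma 4.7 in [7] uses $\mu^k$ where (10) has $\mu^{k-1}$. Step (∗) repairs this without changing the order of the bound.

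**Remark 4.2** The quadratic convergence estimate of [7] (Lemma 4.4 there) is not needed above, but it also follows from (8). For $\delta<1$ and $\theta=0$,
$$\delta(x_+,s_+;\mu)^2=\sum_{i=1}^r\frac{\lambda_i^4}{\big(1+\sqrt{1-\lambda_i^2}\big)^2}\le\left(\frac{\delta^2}{1+\sqrt{1-\delta^2}}\right)^2 .$$

## 5 Conclusions and Remarks

The iteration bound of Wang and Bai follows from the representation (9), the resulting identity (8), and one scalar estimate. Although the directions $d_x$ and $d_s$ need not share a Jordan frame, the new scaled iterates always do. The analysis over a symmetric cone is therefore the same computation as over the nonnegative orthant.

The argument depends on the right-hand side $2(e-v)$ in (4). For the classical NT direction, the new scaled iterates add up to $v+v^{-1}$ and need not share a frame, so the proof does not apply as it stands. It would be interesting to know whether (9) also shortens the analysis of predictor–corrector and infeasible methods built on Darvay's direction.
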